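\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,mathrsfs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\blacksquare$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\gB}{\mathfrak{B}}
\newcommand{\gC}{\mathfrak{C}}
\newcommand{\gM}{\mathfrak{M}}
\newcommand{\gN}{\mathfrak{N}}
\newcommand{\fA}{\mathbf{A}}
\newcommand{\fB}{\mathbf{B}}
\newcommand{\fC}{\mathbf{C}}
\newcommand{\fF}{\mathbf{F}}
\newcommand{\fM}{\mathbf{M}}
\newcommand{\fN}{\mathbf{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Fpl}{\mathcal{F}_{\mathrm{pl}}}
\newcommand{\Fem}{\mathcal{F}_{\emptyset}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\scrV}{\mathscr{V}}
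\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\amb}{\mathsf{amb}}
\newcommand{\err}{\mathsf{error}}
\newcommand{\lead}{\mathsf{leader}}
\newcommand{\gen}[1]{\langle#1\rangle}

\title{Inherent Ambiguity in First-Order Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The provenance polynomial of a first-order sentence in a finite structure describes the proof trees that verify the sentence. Their number depends on how the sentence is written. We ask how small it can be made by passing to another sentence with the same finite models. For properties definable without equality we give a complete answer. On structures with at most $n$ elements, the best worst-case growth is $\Theta(n^e)$ or $2^{\Theta(n^d\log n)}$ for an integer $e\geq0$ or $d\geq1$, and each rate corresponds to a quantifier pattern.

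With equality there is no such syntactic description, even for the unambiguous properties, those that can be defined with one proof tree per finite model. For every $k\geq1$ we give a finite vocabulary, of maximal arity $k+3$, over which the following holds. If a recursively enumerable set of first-order sentences defines all unambiguous properties, then it also defines a property whose first-order definitions all have $2^{\Omega(n^k)}$ proof trees in the worst case.
\end{abstract}

\section{Introduction}

Semiring provenance records how the answer to a query is derived from the facts of a database~\cite{GKT}. Gr\"adel and Tannen~\cite{GT} extended it to full first-order logic by means of polynomials with dual indeterminates. The polynomial of a sentence in a finite model lists the proof trees of the sentence, and the sum of its coefficients counts them.

They observe that equivalent sentences can have different numbers of proof trees. Some of the alternatives reported by a provenance analysis are therefore due to the wording of the sentence, while others may be forced by the property it expresses. This suggests three questions.
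\begin{enumerate}
\item[(1)] Can every first-order property be defined so that each finite model has exactly one proof tree?
\item[(2)] If not, how fast must the number of proof trees grow?
\item[(3)] Is there a normal form for the properties that need only one proof tree, or only a few?
\end{enumerate}
The first question has a simple negative answer. We answer the second and third for properties definable without equality. Our main result is that, with equality, the third has a negative answer in a strong quantitative sense.

The name \emph{inherent ambiguity} is borrowed from context-free languages~\cite{Parikh}. In logic, unambiguous formulae have been studied over ordered structures, where one can always ask for the least witness. This device is used by Droste and Gastin in weighted logic~\cite{DG} (see~\cite{tCG} for a recent account), and by Haak and Vollmer in their characterization of $\#\mathrm{AC}^0$ by winning strategies~\cite{HV}. Without an order, the closest work we know is that of Amsterdamer, Deutch, Milo and Tannen~\cite{ADMT}. They minimize provenance among equivalent unions of conjunctive queries with disequalities, a setting without universal quantifiers.

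Question (3) belongs to a familiar family. There is no effective syntax for the finite queries over certain infinite domains~\cite{ST}, nor for the decidable homomorphism-closed queries~\cite{BCKRT}. On finite structures, no fixed number of quantifier alternations suffices for the extension-closed first-order properties~\cite{DS}. For unambiguous polynomial time, the analogous question is tied to the existence of complete problems~\cite{HH}. We are not aware of earlier results of this kind about the number of proof trees.

\subsection{Ambiguity}

Vocabularies are finite and relational, and universes are non-empty. Formulae are in negation normal form, and we count $\top$ and $\bot$ among the literals. For a finite structure $\gA$, the number $\#\phi(\gA)$ of proof trees is the value of $\phi$ under the canonical counting interpretation of~\cite{GT}. A literal counts $1$ if true and $0$ if false, $\vee$ and $\exists$ are sums, and $\wedge$ and $\forall$ are products.

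A \emph{property} is the class of finite models of a first-order sentence. Every sentence of the same vocabulary with these finite models is a \emph{definition} of it. Throughout, ``equivalent'' means equivalent on finite structures.

\begin{definition}
The \textbf{ambiguity} of a sentence $\phi$ is the function
$$\amb_\phi(n)=\max\bigl(\{1\}\cup\{\#\phi(\gA): |A|\leq n\}\bigr).$$
The sentence is \textbf{unambiguous} if $\amb_\phi$ is constantly $1$. A property is unambiguous if it has an unambiguous definition.
\end{definition}

The \emph{universal depth} of a sentence is the least $d$ such that every existential quantifier lies in the scope of at most $d$ universal ones.

\begin{theorem}\label{thm:gap}
Let $\cP$ be a property definable without equality.
\begin{enumerate}
\item[\rm(a)] Suppose that $\cP$ has an equality-free definition with prefix $\exists^e\forall^*$, and take $e$ least. Then some definition of $\cP$ has ambiguity at most $n^e$, and every definition has ambiguity $\Omega(n^e)$.
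\item[\rm(b)] Otherwise, let $d$ be the least universal depth of an equality-free definition of $\cP$. Then $d\geq1$, some definition has ambiguity $2^{O(n^d\log n)}$, and every definition has ambiguity $2^{\Omega(n^d\log n)}$.
\end{enumerate}
The lower bounds also cover definitions that use equality. All values $e\geq0$ and $d\geq1$ occur, over suitable vocabularies.
\end{theorem}

Thus, without equality, each growth rate comes with a decidable normal form. For the general case, let $\scrV_k$ consist of five relation symbols $V,H,S,T,D$, of arities $1$, $2$, $k+1$, $k+3$, $k+3$.

\begin{theorem}\label{thm:main}
Let $k\geq1$, and let $L$ be a recursively enumerable set of first-order $\scrV_k$-sentences that contains a definition of every unambiguous $\scrV_k$-property. Then $L$ contains a sentence $\psi$ such that every sentence equivalent to $\psi$ has ambiguity $2^{\Omega(n^k)}$.
\end{theorem}

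Every sentence has ambiguity $2^{n^{O(1)}}$ (Proposition~\ref{prop:upper}). So, as $k$ and the vocabulary grow, the theorem covers the whole range available to first-order logic.

\subsection{Intermezzo: Why Not Count Monomials?}

One could try to minimize the number of monomials of the provenance polynomial instead. That problem is trivial, as the following rewriting shows.

Put the sentence in prenex form, with variables $\bar x$, of which $u$ are universal. Write its matrix as a disjunction of complete atomic types $t(\bar x)$. In each $t$, keep the equalities and inequalities, and replace the other literals by
$$\bigwedge_R\forall\bar y\,\bigl((R(\bar y)\wedge\eta^+_{t,R})\vee(\neg R(\bar y)\wedge\eta^-_{t,R})\bigr).$$
Here $\eta^\pm_{t,R}(\bar x,\bar y)$ says, using only inequalities, that $\bar y$ is none of the tuples to which $t$ gives the opposite sign. The new sentence is equivalent to the old one. In a given model with $n$ elements, each instance of its matrix evaluates to an integer multiple of the product $\Delta$ of the annotations of all true literals. Its provenance is therefore a single monomial $c\,\Delta^{n^u}$. The alternatives have all moved into the coefficient $c$, which is the number of proof trees.

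\section{Proof Trees and Symmetry}

\subsection{Branches}

Let $\chi$ be a sentence and $\gM$ a structure, possibly infinite. A \emph{branch} of $\chi$ in $\gM$ is a sequence of instantiated subformulae that starts with $\chi$. Each step passes to a conjunct or a disjunct, or instantiates the leading quantifier by an element of $\gM$. The elements so chosen are the \emph{elements of the branch}. A branch need not end in a literal. It is \emph{true} if all its formulae hold in $\gM$.

We use branches in two ways. The first transfers truth to a substructure.

\begin{proposition}\label{prop:restrict}
Let $\gN$ be an induced substructure of $\gM$. Let $\mathcal G$ be a set of true branches of $\chi$ in $\gM$, with all elements in $\gN$, such that
\begin{enumerate}
\item[\rm(i)] if a member of $\mathcal G$ ends in a conjunction or a universal formula, then all its one-step continuations with elements in $\gN$ belong to $\mathcal G$;
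\item[\rm(ii)] if it ends in a disjunction or an existential formula, then some one-step continuation belongs to $\mathcal G$.
\end{enumerate}
Then the last formula of every member of $\mathcal G$ holds in $\gN$.
\end{proposition}

\begin{proof}
By induction on the last formula. Literals have the same truth value in $\gM$ and $\gN$, and (i) and (ii) give the other cases.
\end{proof}

In every application, $\mathcal G$ will consist of the true branches with elements in $\gN$, possibly subject to a restriction on their existential steps. Then only the existential case of (ii) needs checking.

The second use is to multiply proof trees. Call two elements \emph{twins} if exchanging them is an automorphism.

\begin{proposition}\label{prop:twins}
Let $\gM$ be finite, let $\chi$ have quantifier rank at most $q$, and let $m>q$. Consider a true branch whose last formula has at least $t\geq1$ proof trees. Suppose that $d$ of its universal steps each choose an element that was not chosen earlier and that belongs to a set of $m$ mutual twins. Then $\#\chi(\gM)\geq t^{(m-q)^d}$.
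\end{proposition}

\begin{proof}
Follow the branch back to $\chi$. The number of proof trees never decreases, since every factor of a true product is at least $1$. At each of the $d$ steps, at least $m-q$ of the twins differ from all earlier elements. By symmetry the corresponding instances have equally many proof trees. So the count is raised at least to the power $m-q$.
\end{proof}

\subsection{Sanity Checks}

\begin{proposition}\label{prop:upper}
A formula without existential quantifiers has an equivalent with at most one proof tree under every valuation. A sentence with prefix $\exists^e\forall^*$ has an equivalent of ambiguity at most $n^e$. A sentence of universal depth $d$ has an equivalent of ambiguity $2^{O(n^d\log n)}$. Every sentence has ambiguity $2^{n^{O(1)}}$.
\end{proposition}

\begin{proof}
Write a formula without $\exists$ as $\forall\bar y\,\theta$, where $\theta$ is a disjunction of mutually exclusive conjunctions of literals. We call this its \emph{exclusive form}. It gives the first two claims.

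For the third, put all maximal $\exists$-free subformulae in exclusive form. A proof tree is then determined by its choices at the remaining occurrences of $\vee$ and $\exists$. Each of these lies under at most $d$ universal quantifiers, so it has at most $n^d$ instances in the tree. Each instance offers at most $\max(2,n)$ choices. The same count, with the quantifier rank in place of $d$ and without any rewriting, gives the last claim.
\end{proof}

\begin{proposition}\label{prop:fix}
Suppose that $\#\chi(\gA)=1$, and let $g$ be an automorphism of $\gA$ that has a fixed point. Then $\chi$ holds in the substructure induced on the fixed points of $g$.
\end{proposition}

\begin{proof}
An existential formula at the end of a true branch has only one witness, by Proposition~\ref{prop:twins} with $d=0$. If $g$ fixes the elements of the branch, it also fixes this witness. Apply Proposition~\ref{prop:restrict}.
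\end{proof}

\begin{example}\rm
The running example of~\cite{GT} says that a digraph has no dominant vertex:
$$\forall x\,\exists y\,\bigl(x\neq y\wedge(\neg E(x,y)\vee E(y,x))\bigr).$$
It has eight proof trees in the edgeless digraph on three vertices. Exchanging two vertices fixes only the third, and the vertex of a one-element digraph is dominant. Hence \emph{every} definition of this property has at least two proof trees in that model. This answers question~(1).
\end{example}

\begin{example}\rm
The property ``exactly two elements satisfy $P$'' has a definition $\exists x\exists y\,\theta$, with $\theta$ in exclusive form, that has two proof trees in each model. Exchanging the two elements in a model with a third element shows that one proof tree cannot suffice. So the list of cases in Theorem~\ref{thm:gap} is incomplete for properties that need equality.
\end{example}

\section{Properties Definable without Equality}

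Let $\gA[m]$ be the structure on $A\times\{1,\dots,m\}$ whose relations are the preimages of those of $\gA$ under the projection to $A$. The copies of an element are mutual twins. An equality-free formula holds of a tuple in $\gA[m]$ if, and only if, it holds of its projection in $\gA$.

\subsection{A Characterization}

We first show that equality does not help to save proof trees for such a property.

\begin{proposition}\label{prop:noeq}
Let $\cP$ be definable without equality, and let $\chi$ be any definition of $\cP$, of quantifier rank $q$. Then $\cP$ has an equality-free definition $\chi^\circ$ such that
$$\#\chi(\gA[m+q])\geq\#\chi^\circ(\gA[m])$$
for all finite $\gA$ and all $m\geq1$.
\end{proposition}

\begin{proof}
Assume that no variable is quantified twice. We translate a formula $\alpha$ relative to a list $\bar x$ of distinct variables that includes its free ones. An equality becomes $\top$ if its two sides are the same variable and $\bot$ otherwise, and dually for an inequality. Other literals are unchanged. The translation commutes with $\wedge$ and $\vee$, and
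$$(\exists y\,\alpha)^\circ_{\bar x}=\bigvee_i(\alpha[x_i/y])^\circ_{\bar x}\;\vee\;\exists y\,\alpha^\circ_{\bar xy},
\qquad
(\forall y\,\alpha)^\circ_{\bar x}=\bigwedge_i(\alpha[x_i/y])^\circ_{\bar x}\;\wedge\;\forall y\,\alpha^\circ_{\bar xy}.$$

Suppose that the length of $\bar x$ plus the rank of $\alpha$ is at most $q$. Let $\bar b$ be a tuple of distinct elements of $\gA[m+q]$, and let $\bar b'$ be a tuple in $\gA[m]$ with the same projection. We claim that $\alpha(\bar b)$ has at least as many proof trees as $\alpha^\circ_{\bar x}(\bar b')$, and that one of the two numbers is zero only if both are.

This is clear for literals and is preserved by the connectives. At a quantifier, the instances $y=b_i$ correspond to the formulae $\alpha[x_i/y]$. Every $a\in A$ has at least $m$ copies outside $\bar b$ in $\gA[m+q]$, and exactly $m$ copies in $\gA[m]$. The induction hypothesis compares each of the former instances with each of the latter. The claim follows for sums and for products.

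Let $\chi^\circ$ be the translation of $\chi$ relative to the empty list. The claim gives the inequality. It also shows that $\gA[m]\models\chi^\circ$ if, and only if, $\gA[m+q]\in\cP$. Both conditions are unaffected by copying, so $\chi^\circ$ defines $\cP$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:gap}\,(a) and (b):}
The upper bounds are in Proposition~\ref{prop:upper}. For the lower bounds, let $\chi$ define $\cP$ and form $\chi^\circ$. Replace by $\bot$ every subformula occurrence of $\chi^\circ$ that lies on no true branch in any finite structure. This changes no proof tree. Let $d'$ be the universal depth of the result.

Suppose that $d'\geq1$. In some finite $\gA$, a true branch reaches an existential formula after $d'$ universal steps. Lift it to $\gA[m]$, for $m>q$, choosing a new copy at each quantifier. The last formula then has at least $m$ witnesses. Propositions~\ref{prop:twins} and~\ref{prop:noeq} give
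$$\#\chi(\gA[m+q])\geq m^{(m-q)^{d'}},$$
so $\chi$ has ambiguity $2^{\Omega(n^{d'}\log n)}$.

Suppose that $d'=0$. The sentence is then built from $\exists$-free formulae by $\wedge$, $\vee$ and $\exists$. Distribute $\wedge$ and $\exists$ over $\vee$, and pull $\exists$ out of conjunctions, renaming variables as needed. These steps preserve the number of proof trees. They produce a disjunction of sentences $\exists x_1\dots\exists x_j\,\theta$ in which $\theta$ has no $\exists$. Discard the disjuncts without finite models, and let $e'$ be the largest remaining $j$, or $0$ if nothing remains. Then $\cP$ has an equality-free $\exists^{e'}\forall^*$ definition. If $\gA$ satisfies a disjunct with $j=e'$, that disjunct has at least $m^{e'}$ proof trees in $\gA[m]$. So $\chi$ has ambiguity $\Omega(n^{e'})$.

In case (a), either $d'\geq1$ or $e'\geq e$, and both give $\Omega(n^e)$. In case (b), the rewriting just described excludes universal depth $0$. Hence $d'\geq d\geq1$.\hfill$\blacksquare$

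\subsection{All Rates Occur}

Any universal sentence without equality gives $e=0$. For $e\geq1$, consider $\exists x_1\dots\exists x_e\bigwedge_iP_i(x_i)$ and its model on $\{0,\dots,e\}$ with $P_i=\{i\}$. An $\exists^{e-1}\forall^*$ definition would remain true in the substructure formed by its witnesses and $0$, where some $P_i$ is empty.

The next example completes the proof of Theorem~\ref{thm:gap}. It also introduces an argument that we shall need again.

\begin{example}\label{ex:depth}\rm
For $d\geq1$, the sentence $\sigma=\forall x_1\dots\forall x_d\exists y\,R(\bar x,y)$ has no equivalent $\chi$ of universal depth less than $d$. Suppose it has one, of rank at most $q$, where $q\geq d$.

Take sets $C\subseteq A$ of sizes $N$ and $2N$, and distinct $s_1,\dots,s_d\in C$. Make $R(\bar s,c)$ false for all $c\in C$, and decide all other facts by independent fair coins. For large $N$, a union bound gives a structure $\gA$ with the following properties, for every tuple $\bar a$ of length at most $q$. Every atomic type of a new element over $\bar a$ is realized in $A\setminus C$. If some $s_i$ is missing from $\bar a$, every such type is also realized in $C\setminus\{s_1,\dots,s_d\}$.

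By the first property, $\gA\models\sigma$. By the usual back-and-forth argument, it also implies that the truth of a formula on a branch of $\chi$ depends only on the atomic type of the elements chosen so far.

Consider the true branches with elements in $C$ on which no $s_i$ is chosen for the first time at an existential step. When such a branch reaches an existential formula, it has had fewer than $d$ universal steps. So some $s_i$ is still missing, and there is a witness among the earlier elements or in $C\setminus\{s_1,\dots,s_d\}$. By Proposition~\ref{prop:restrict}, $\chi$ holds in the substructure on $C$. But $\sigma$ fails there.
\end{example}

\section{Unambiguous Sentences from Dominoes}

We now fix $k\geq1$ and prepare the proof of Theorem~\ref{thm:main}. We shall write sentences whose witnesses are unique because every attempt at a periodic tiling contains an error. We then construct infinite structures on which other sentences can be effectively compared with them.

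\subsection{Intermezzo: Periodic Tilings}

A \emph{domino system} $\Theta$ consists of a number $w\geq1$ and two binary relations $\Theta_1,\Theta_2$ on the set $\{0,1\}^w$ of tiles. A \emph{periodic tiling} is a map $\tau:\Zp^2\to\{0,1\}^w$, for some $p\geq1$, such that for all $i,j$
$$(\tau(i,j),\tau(i+1,j))\in\Theta_1,\qquad(\tau(i,j),\tau(i,j+1))\in\Theta_2.$$
Gurevich and Koryakov~\cite{GK} proved that it is undecidable whether a domino system has a periodic tiling; see also~\cite{BGG}. Periodic tilings can be found by search. Hence \emph{the systems without a periodic tiling do not form a recursively enumerable set.}

\subsection{Errors That Point to a Leader}

In the models we consider, $H$ is the graph of a function $h$. As in the classical domino reductions~\cite{BGG}, pairs of elements serve as grid positions. Every $k$-tuple $\bar v$ carries its own attempt at a tiling, on the set $S(\bar v,\cdot)$. Its tile $t_{\bar v}(x,y)$ at position $(x,y)$ is the string of truth values of
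$$T(\bar v,x,y,x),\quad T(\bar v,x,y,hx),\quad\dots,\quad T(\bar v,x,y,h^{w-1}x).$$
Let $\err(\bar v,x,y)$ say that $S(\bar v,x)$ and $S(\bar v,y)$ hold while at least one of the following fails:
$$S(\bar v,hx),\qquad(t_{\bar v}(x,y),t_{\bar v}(hx,y))\in\Theta_1,\qquad(t_{\bar v}(x,y),t_{\bar v}(x,hy))\in\Theta_2.$$
A leader is an element of $S(\bar v,\cdot)$ to which all errors point:
$$\lead(\bar v,c)~\equiv~S(\bar v,c)\wedge\forall x\forall y\forall c'\,\bigl(\err(\bar v,x,y)\rightarrow(D(\bar v,x,y,c')\leftrightarrow c'=c)\bigr).$$
The terms involving $h$ are eliminated by universal quantifiers guarded by $H$, so this formula has no existential quantifier. Write $V(\bar v)$ for $\bigwedge_iV(v_i)$, and let
\begin{align*}
\phi_\Theta~\equiv~&\forall x\exists y\forall y'\,\bigl(H(x,y')\leftrightarrow y'=y\bigr)\\
&\wedge~\forall\bar v\,\bigl(\neg V(\bar v)\vee(V(\bar v)\wedge\exists c\,\lead(\bar v,c))\bigr),
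\end{align*}
with all maximal $\exists$-free subformulae in exclusive form.

\begin{proposition}\label{prop:unamb}
If $\Theta$ has no periodic tiling, then $\phi_\Theta$ is unambiguous.
\end{proposition}

\begin{proof}
Consider a finite model. The witness $y$ is unique and the displayed disjunction is exclusive. It remains to show that a tuple $\bar v$ has at most one leader.

If it has one, then $S(\bar v,\cdot)$ is non-empty. Suppose that $\bar v$ has no error. Then this finite set is closed under $h$, so it contains an $h$-cycle $(x_i)_{i\in\Zp}$. The map $\tau(i,j)=t_{\bar v}(x_i,x_j)$ is a periodic tiling, contrary to the assumption. So there is an error $(x,y)$, and any leader is the only element of $D(\bar v,x,y,\cdot)$.
\end{proof}

\subsection{Generic Frames}

A frame is an auxiliary structure in which the leaders are given by a function and some tuples are set aside for special treatment.

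\begin{definition}
Let $p\geq1$. A \textbf{frame} in the class $\cF_p$ has three disjoint, possibly empty sorts: \textbf{indices} $I$, \textbf{clones} $V$ and \textbf{cells} $U$. It carries the following data.
\begin{enumerate}
\item A map that assigns an index to each clone.
\item A permutation $h$ of $U$, and a \textbf{phase} map $\lambda:U\to\Zp\cup\{*\}$ with $\lambda(hx)=\lambda(x)+1$, where $*+1=*$.
\item A set of \textbf{special} indices. A tuple in $I^k$ is special if its entries are special and pairwise distinct. All other tuples are \textbf{ordinary}.
\item For each ordinary tuple $\bi$, sets $S_\bi\subseteq U$ and $T_\bi\subseteq U^3$, and a cell $\ell(\bi)\in S_\bi$.
\end{enumerate}
The class $\Fem$ consists of the frames in which every phase is $*$. The class $\Fpl$ of \textbf{plain} frames consists of those frames in $\Fem$ that have no special index.
\end{definition}

Below, $\cF$ is any one of these classes, and frames are regarded as first-order structures. A \emph{subframe} is induced on a subset closed under the index map, $h$, $h^{-1}$ and $\ell$. We write $\gen{\bar a}_\fM$ for the subframe of $\fM$ generated by a finite tuple $\bar a$. It has finitely many indices and $h$-orbits, and its only clones are those in $\bar a$. A frame is \emph{acyclic} if all its $h$-orbits are infinite.

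We use extension axioms of the kind familiar from zero-one laws~\cite{Fagin}. A frame is \emph{generic} for $\cF$ if it belongs to $\cF$, is acyclic, and satisfies the following for all finite $I_0\subseteq I$ and $U_0\subseteq U$.
\begin{enumerate}
\item[(E1)] Every index has infinitely many clones.
\item[(E2)] For every $r\geq0$ and every phase allowed in $\cF$, there is a cell $x$ of that phase whose segment $X=\{h^jx:|j|\leq r\}$ is disjoint from $U_0$. It can be chosen so that $S_\bi$ on $X$, and $T_\bi$ on $(U_0\cup X)^3\setminus U_0^3$, follow any prescribed patterns, simultaneously for all ordinary $\bi\in I_0^k$.
\item[(E3)] There is an index $j\notin I_0$, special or not as prescribed and as allowed in $\cF$. It can be chosen so that $\ell(\bi)$, $S_\bi\cap U_0$ and $T_\bi\cap U_0^3$ take any prescribed values with $\ell(\bi)\in S_\bi\cap U_0$, simultaneously for all ordinary $\bi\in(I_0\cup\{j\})^k\setminus I_0^k$.
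\end{enumerate}
These conditions are expressed by a decidable set $\Gamma(\cF)$ of first-order sentences, with one extension axiom for each choice of sizes and prescriptions.

\begin{proposition}\label{prop:finite}
For every finite $\Gamma_0\subseteq\Gamma(\cF)$ there is a finite frame without clones that satisfies $\Gamma_0$ once each index is given $m$ clones, for every sufficiently large $m$. In particular, generic frames exist.
\end{proposition}

\begin{proof}
Let $N$ be large, and a multiple of $p$ if $\cF=\cF_p$. Take an $h$-cycle of $N$ cells of phase $*$. If $\cF=\cF_p$, add a second cycle of $N$ cells with phases in $\Zp$. Take $2\lceil2^{\sqrt N}\rceil$ indices, half of them special unless $\cF=\Fpl$. Independently for each ordinary $\bi$, choose $\ell(\bi)$ uniformly. Then put each other cell into $S_\bi$, and each triple into $T_\bi$, by independent fair coins.

Each acyclicity axiom $\forall x\,(h^rx\neq x)$ holds once $N>r$. A fixed axiom of type (E2) or (E3) has $2^{O(\sqrt N)}$ choices of parameters. Fix one.

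For (E2), condition on $\ell$. There are $\Omega(N)$ disjoint segments whose centres have the required phase and which avoid $U_0$ and the boundedly many cells $\ell(\bi)$ with $\bi\in I_0^k$. They follow the prescription independently, each with a fixed positive probability. So the probability of failure is $2^{-\Omega(N)}$.

For (E3), there are $\Omega(2^{\sqrt N})$ candidates $j$. They involve disjoint sets of tuples and succeed independently, each with probability at least $N^{-O(1)}$. The probability of failure is again at most $2^{-\Omega(N)}$.

A union bound gives a frame that satisfies all these axioms of $\Gamma_0$. Adding clones does not affect them, and it satisfies the axioms of type (E1) in $\Gamma_0$ when $m$ is large. The last claim follows by compactness.
\end{proof}

Recall that a structure is \emph{$\omega$-saturated} if it realizes every finitely satisfiable set of formulae in one variable over finitely many parameters. Every structure has such an elementary extension. We say \emph{saturated} for short.

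\begin{proposition}\label{prop:generic}
Let $\fM$ be a saturated generic frame for $\cF$.
\begin{enumerate}
\item[\rm(a)] Let $\fF\subseteq\fF'$ be finitely generated acyclic frames in $\cF$, with $\fF\subseteq\fM$. Then $\fF'$ embeds into $\fM$ over $\fF$, and the images of the new elements can be made to avoid any given element.
\item[\rm(b)] Two tuples in saturated generic frames for $\cF$ satisfy the same formulae if they correspond under an isomorphism of the subframes they generate. The theory $\Gamma(\cF)$ is complete.
\item[\rm(c)] If $b\notin\gen{\bar a}_\fM$, then some $b'\neq b$ satisfies the same formulae over $\bar a$ as $b$.
\item[\rm(d)] Every acyclic frame in $\cF$ is a subframe of a saturated generic frame for $\cF$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Add to $\fF$, one at a time, first the new orbits of $\fF'$, then its new indices, and then its new clones. Every intermediate stage is a subframe of $\fF'$. At each step, the requirements on the image of one new generator form a set of formulae over finitely many parameters: the earlier generators and the element to be avoided. Each finite part is satisfiable, by (E2), (E3) and (E1) respectively. Saturation supplies the image.

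(b) By (a), the isomorphisms between finitely generated subframes form a back-and-forth system. It contains the empty map, which gives completeness.

(c) Apply (a) to $\gen{\bar a}_\fM\subseteq\gen{\bar a,b}_\fM$, avoiding $b$, and then apply (b).

(d) Every finitely generated subframe embeds into $\fM$, by (a) with $\fF$ empty. Apply compactness to $\Gamma(\cF)$ together with the diagram of the frame, and pass to a saturated elementary extension.
\end{proof}

\subsection{From Frames to Models}

Fix a domino system $\Theta$. We use the class $\cF_p$ only when a periodic tiling $\tau:\Zp^2\to\{0,1\}^w$ of $\Theta$ is given. Replacing $p$ by a multiple, we then assume that $p\geq w$.

A frame $\fM$ determines a $\scrV_k$-structure $\gM$, which we denote by the corresponding Gothic letter. Its universe consists of the clones and the cells. The symbol $V$ denotes the clones, and $H$ denotes the graph of $h$, extended by the identity on clones. Let $\bar v\in V^k$ have index tuple $\bi$.
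\begin{itemize}
\item If $\bi$ is ordinary, then $S(\bar v,\cdot)=S_\bi$ and $T(\bar v,\cdot)=T_\bi$. The fact $D(\bar v,x,y,c)$ holds exactly when $\err(\bar v,x,y)$ holds and $c=\ell(\bi)$.
\item If $\bi$ is special, then $S(\bar v,\cdot)$ is the set of cells with phase in $\Zp$. For three such cells, $T(\bar v,x,y,x')$ holds exactly when $\lambda(x')=\lambda(x)+j$ for some $0\leq j<w$ such that bit $j$ of $\tau(\lambda(x),\lambda(y))$ is $1$. There are no $D$-facts at $\bar v$.
\end{itemize}
No other facts hold. In the special case, $S(\bar v,\cdot)$ is closed under $h$, and $t_{\bar v}(x,y)=\tau(\lambda(x),\lambda(y))$ on it. So \emph{special tuples have no errors}. In $\Fem$ their sets $S(\bar v,\cdot)$ are empty, and no tiling is needed to define $\gM$.

The structure $\gM$ is uniformly first-order definable in $\fM$. For $\Fpl$ and $\Fem$, the defining formulae are computable from $\Theta$. Completeness, compactness and Proposition~\ref{prop:finite} therefore give the following.

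\begin{corollary}\label{cor:transfer}
Let $\fM$ be generic and let $\gM\models\xi$, where $\xi$ is a $\scrV_k$-sentence. Then, for all large $m$, the sentence $\xi$ has a finite model of size $O(m)$ in which every element of $V$ belongs to a set of $m$ mutual twins. In particular, sentences that are equivalent on finite structures have the same truth value in $\gM$.
\end{corollary}

\begin{definition}
A sentence \textbf{passes the test for} $\Theta$ if it is true in the structures of the generic frames for $\Fpl$ and false in the structures of the generic frames for $\Fem$.
\end{definition}

\begin{proposition}\label{prop:test}
The pairs $(\chi,\Theta)$ such that $\chi$ passes the test for $\Theta$ form a recursively enumerable set. Equivalent sentences pass the same tests, and $\phi_\Theta$ passes the test for $\Theta$.
\end{proposition}

\begin{proof}
The test asks that one computable sentence follow from $\Gamma(\Fpl)$ and another from $\Gamma(\Fem)$. Invariance under equivalence follows from Corollary~\ref{cor:transfer}. In a plain frame, $\ell$ supplies a leader for every tuple of clones. A generic frame for $\Fem$ has a tuple $\bar v$ of clones with a special index tuple. It has no leader, since $S(\bar v,\cdot)$ is empty.
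\end{proof}

\section{No Effective Syntax}

\subsection{Passing the Test Forces Ambiguity}

Suppose that $\Theta$ has a periodic tiling and that a sentence with few proof trees holds in a generic plain model. We shall pass to a substructure twice. The first step removes all errors of the special tuples, and with them every trace of their leaders. The second removes the error-free tilings that remain. Early in a branch, witnesses can be kept away from the special tuples, as in Example~\ref{ex:depth}. Late in a branch, they must be unique and so survive the removal.

\begin{proposition}\label{prop:key}
If $\Theta$ has a periodic tiling, then every sentence $\chi$ that passes the test for $\Theta$ has ambiguity $2^{\Omega(n^k)}$.
\end{proposition}

\begin{proof}
Fix a periodic tiling of period $p\geq w$. Suppose that $\chi$, of rank $q$, passes the test and that its ambiguity is not $2^{\Omega(n^k)}$. Call a branch \emph{deep} if at least $k$ of its universal steps choose a clone that was not chosen earlier.

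\medskip\noindent\emph{Claim 1. Let $\fM$ be a saturated generic frame. If a deep true branch in $\gM$, with elements $\bar a$, ends in an existential formula, then every witness lies in $\gen{\bar a}_\fM$.}

Otherwise there are two witnesses, by Proposition~\ref{prop:generic}(c). Consider the statement that there is a deep true branch, along the same path in the syntax tree of $\chi$, whose last formula has two witnesses. It is a first-order $\scrV_k$-sentence, and it is true in $\gM$. By Corollary~\ref{cor:transfer} and Proposition~\ref{prop:twins}, for all large $m$ there is a structure of size $O(m)$ in which $\chi$ has at least $2^{(m-q)^k}$ proof trees. This contradicts our assumption and proves the claim.

\medskip\noindent\emph{Three structures.}
Let $\fC$ be a saturated generic frame for $\Fem$. It also belongs to $\cF_p$. By Proposition~\ref{prop:generic}(d), it is a subframe of a saturated generic frame $\fB$ for $\cF_p$.

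Turn $\fB$ into a plain frame $\fB'$ as follows. For each special tuple $\bi$, let $S_\bi$ and $T_\bi$ be the relations that its tuples of clones carry in $\gB$, and let $\ell(\bi)$ be any cell of phase $0$. Then forget the phases and the special marks. Extend $\fB'$ to a saturated generic frame $\fA$ for $\Fpl$. We obtain induced substructures
$$\gC\subseteq\gB\subseteq\gA.$$
The only point to check is $D$ at the special tuples of $\fB$, which are ordinary in $\fA$. They have no errors within $\gB$. Since $\gB$ is closed under $h$, errors at its elements are the same in $\gA$ and $\gB$. So $\gA$ has no $D$-facts for these tuples within $\gB$ either.

Since $\chi$ passes the test, $\gA\models\chi$ and $\gC\not\models\chi$. From now on, ``special'' always refers to the marks of $\fB$.

\medskip\noindent\emph{Claim 2. Let $\fN$ be $\fB$ or $\fC$. Let $\bar a$ be a tuple in $\gN$ whose clones have fewer than $k$ distinct special indices, and let $b$ be an element of $\gA$. Then some $b'$ in $\gN$ satisfies in $\gA$ the same formulae over $\bar a$ as $b$, and $b'$ is not a clone of a new special index.}

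The frame $\fF=\gen{\bar a}_\fN$ has no special tuple. Forgetting its phases and marks therefore gives $\gen{\bar a}_\fA$. Make $\gen{\bar a,b}_\fA$ into a frame $\fF'\supseteq\fF$ in the class of $\fN$: keep the phases and marks on $\fF$, give all other cells phase $*$, and leave all other indices unmarked. This creates no special tuple.

By Proposition~\ref{prop:generic}(a), $\fF'$ embeds into $\fN$ over $\fF$. The image has no special tuple, so after forgetting phases and marks it is a subframe of $\fA$. It is isomorphic to $\gen{\bar a,b}_\fA$ over $\bar a$. By Proposition~\ref{prop:generic}(b), the image $b'$ of $b$ is as required. This proves the claim.

\medskip
Call a branch \emph{good} if it is true in $\gA$, its elements lie in $\gB$, and no existential step chooses a clone of a special index that has not occurred before. On a good branch, each special index first occurs at a universal step, with a new clone. So a good branch that is not deep involves fewer than $k$ special indices.

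\medskip\noindent\emph{First restriction.}
Suppose that a good branch with elements $\bar a$ ends in an existential formula. If it is not deep, Claim~2 with $\fN=\fB$ gives a good continuation. If it is deep, Claim~1 for $\fA$ puts every witness into $\gen{\bar a}_\fA$. This subframe is contained in $\fB'$ and has no clones beyond those of $\bar a$, so again there is a good continuation.

By Proposition~\ref{prop:restrict}, the last formula of every good branch holds in $\gB$. Initial segments of good branches are good. Hence \emph{every good branch is a true branch in $\gB$.}

\medskip\noindent\emph{Second restriction.}
Now suppose that a good branch with elements $\bar a$ in $\gC$ ends in an existential formula. If it is not deep, Claim~2 with $\fN=\fC$ gives a good continuation within $\gC$. If it is deep, take a good continuation as in the first restriction, with witness $b$. This continuation is true in $\gB$. Claim~1 for $\fB$ gives $b\in\gen{\bar a}_\fB\subseteq\fC$.

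So Proposition~\ref{prop:restrict} applies to the good branches with elements in $\gC$. The branch consisting of $\chi$ alone is one of them. Hence $\gC\models\chi$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Let $W$ be the set of domino systems whose test is passed by some member of $L$. It is recursively enumerable by Proposition~\ref{prop:test}.

If $\Theta$ has no periodic tiling, then $\phi_\Theta$ is unambiguous by Proposition~\ref{prop:unamb}. So $L$ contains an equivalent sentence, which passes the test, and $\Theta\in W$. The systems without a periodic tiling are not recursively enumerable. Hence $W$ also contains a system $\Theta$ that has one.

Let $\psi\in L$ pass the test for this $\Theta$. Every sentence equivalent to $\psi$ passes it too, and so has ambiguity $2^{\Omega(n^k)}$ by Proposition~\ref{prop:key}.\hfill$\blacksquare$

\subsection{Consequences}

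Say that a class of properties has an \emph{effective first-order syntax} if it is the class defined by some recursively enumerable set of first-order sentences. Nothing is required of the proof trees of the listed sentences themselves.

\begin{corollary}
Over $\scrV_1$, none of the following has an effective first-order syntax: the unambiguous properties, the properties with a definition of bounded ambiguity, and the properties with a definition of polynomial ambiguity. Over $\scrV_k$, the same holds for the properties with a definition of ambiguity $2^{o(n^k)}$.
\end{corollary}

One might hope to obtain a normal form by having a sentence check that its own witnesses are unique. This cannot work in general.

\begin{corollary}
Some unambiguous $\scrV_1$-property has no definition with at most one proof tree in every structure, finite or infinite. If $\mathrm{ZFC}$ is consistent, some unambiguous $\scrV_1$-property has no definition that $\mathrm{ZFC}$ proves to be unambiguous.
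\end{corollary}

\begin{proof}
A sentence has two proof trees in a structure exactly when some true branch ends in a disjunction with two true disjuncts, or in an existential formula with two witnesses. This condition is first-order. So the sentences with at most one proof tree in every structure are recursively enumerable, by the completeness theorem.

The sentences that $\mathrm{ZFC}$ proves unambiguous are also recursively enumerable. If $\mathrm{ZFC}$ is consistent they really are unambiguous, since a finite counterexample could be verified in $\mathrm{ZFC}$. By Theorem~\ref{thm:main}, neither set defines all unambiguous properties.
\end{proof}

\noindent\textbf{Remark.}
It matters that the list consists of first-order sentences. For each $\phi$, consider the algorithm that accepts $\gA$ when $\gA\models\phi$ and $\amb_\phi(|A|)=1$. If $\phi$ is unambiguous, the algorithm decides $\phi$. Otherwise it decides the conjunction of $\phi$ with a universal sentence that bounds the size of the model. With that bound in exclusive form, the conjunction is unambiguous. So the unambiguous properties can be enumerated by algorithms. By Theorem~\ref{thm:main}, over $\scrV_k$ these algorithms cannot be effectively translated back into first-order sentences.

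\section{Conclusions}

Without an order, rewriting a sentence cannot always remove the multiplicities in its provenance. For properties definable without equality, the unavoidable growth is determined by a quantifier pattern. With equality, the uniqueness of a witness can rest on a fact about finite structures as hard as the absence of a periodic tiling. Over $\scrV_k$, no effective first-order syntax then collects the unambiguous properties without also admitting one of inherent ambiguity $2^{\Omega(n^k)}$.

Two questions remain open here. The arity in Theorem~\ref{thm:main} grows with $k$, and we do not know whether a single vocabulary, such as that of digraphs, serves for all $k$. We have also not determined which growth rates of inherent ambiguity occur for properties that need equality.

\begin{thebibliography}{99}

\bibitem{ADMT} Y.~Amsterdamer, D.~Deutch, T.~Milo, and V.~Tannen. On provenance minimization. \emph{ACM Transactions on Database Systems} 37(4), 2012.

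\bibitem{BGG} E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{BCKRT} C.~Bourgaux, D.~Carral, M.~Kr\"otzsch, S.~Rudolph, and M.~Thomazo. Capturing homomorphism-closed decidable queries with existential rules. arXiv:2107.07811, 2021.

\bibitem{tCG} B.~ten Cate and P.~Gastin. Kamp theorems for semiring-weighted LTL. arXiv:2612.07264, 2026.

\bibitem{DS} A.~Dawar and A.~Sankaran. Extension preservation in the finite and prefix classes of first order logic. arXiv:2007.05459, 2020.

\bibitem{DG} M.~Droste and P.~Gastin. Weighted automata and weighted logics. \emph{Theoretical Computer Science} 380, 2007.

\bibitem{Fagin} R.~Fagin. Probabilities on finite models. \emph{Journal of Symbolic Logic} 41, 1976.

\bibitem{GT} E.~Gr\"adel and V.~Tannen. Semiring provenance for first-order model checking. arXiv:1712.01980, 2017.

\bibitem{GKT} T.~J.~Green, G.~Karvounarakis, and V.~Tannen. Provenance semirings. In \emph{Proceedings of PODS}, 2007.

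\bibitem{GK} Y.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13, 1972.

\bibitem{HV} A.~Haak and H.~Vollmer. A model-theoretic characterization of constant-depth arithmetic circuits. arXiv:1603.09531, 2016.

\bibitem{HH} J.~Hartmanis and L.~Hemachandra. Complexity classes without machines: on complete languages for UP. \emph{Theoretical Computer Science} 58, 1988.

\bibitem{Parikh} R.~Parikh. On context-free languages. \emph{Journal of the ACM} 13, 1966.

\bibitem{ST} A.~Stolboushkin and M.~Taitslin. Finite queries do not have effective syntax. \emph{Information and Computation} 153, 1999.

\end{thebibliography}

\end{document}
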